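\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\fe}{\mathfrak e}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[Critical behavior at the Gardner transition]{On the Critical Behavior at the Gardner Transition in the Ising pure $p$-Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ising pure $p$-spin glass passes from one-step to full replica symmetry breaking at the Gardner inverse temperature $\beta_2^p$. We determine critical exponents of this transition. For every $p\ge4$ the transition is of third order, and the upper atom of the Parisi measure opens into an interval whose length is linear in $\beta-\beta_2^p$. Both amplitudes are explicit. For every sufficiently large even $p$ we also treat the finite system. The spin glass susceptibility inside a state diverges like $(\beta_2^p-\beta)^{-1}$ and saturates at $N^{1/3}$, and at $\beta_2^p$ the overlap inside a state fluctuates on the scale $N^{-1/3}$. These two powers of $N$ are determined up to logarithmic factors. The finite-size results hold for any even $p\ge4$ for which an explicit function of one variable, known to be nonpositive, has no interior zero.
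\end{abstract}
\maketitle

\section{Introduction and main results}

Gardner \cite{G} predicted that the Ising pure $p$-spin glass has two phase transitions when $p\ge3$. At the first, the Gibbs measure condenses on a few well separated states. At the second, each of these states becomes unstable and breaks into a hierarchy of smaller ones. The second transition now plays a central role in the theory of amorphous solids, where it is regarded as a critical point and is detected through a diverging susceptibility \cite{BBC}. The purpose of this paper is to prove that it is a critical point and to find its exponents.

For $\sigma\in\Sigma_N=\{-1,1\}^N$, the Hamiltonian at inverse temperature $\beta$ is
\[
H_N(\sigma)=\frac{\beta}{N^{(p-1)/2}}\sum_{1\le i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian coefficients. Its covariance is $N\xi(R_{12})$, where $\xi(x)=\beta^2x^p$ and $R_{ab}=N^{-1}\sum_i\sigma^a_i\sigma^b_i$. We write $Z=\sum_\sigma e^{H_N(\sigma)}$, and $\langle\cdot\rangle$ for the average over independent samples $\sigma^1,\sigma^2,\dots$ from the Gibbs measure. The limit $\cF(\beta)=\lim N^{-1}\E\log Z$ is the minimum of the Parisi functional \cite{T06,P14}. The unique minimizer \cite{ACu} is the Parisi measure $\mu_\beta$.

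Zhou \cite{Z1} located the first critical point $\beta_1^p$ and proved one-step replica symmetry breaking (1RSB) just beyond it. The sequel \cite{Z2} proves that there is $\beta_2=\beta_2^p>\beta_1^p$ such that
\begin{equation}\label{zhou}
\begin{aligned}
&\mu_\beta=m\delta_0+(1-m)\delta_q\ \text{ with }0<m,q<1&&\text{for }\beta_1^p<\beta\le\beta_2,\\
&\operatorname{supp}\mu_\beta=\{0\}\cup[q_\beta,q'_\beta]\ \text{ with }0<q_\beta<q'_\beta<1&&\text{for }\beta>\beta_2.
\end{aligned}
\end{equation}
This statement is all that we use from \cite{Z2}. The support in the Sherrington--Kirkpatrick (SK) model was determined by Lopatto \cite{L}. For even $p$, Aronow and Lopatto \cite{AL1} showed that the law of $|R_{12}|$ converges to $\mu_\beta$.

These results identify the phases. They do not say how singular $\cF$ is at $\beta_2$, or how a large finite system behaves there. In physics, the Gardner transition is expected to resemble the transition on the de Almeida--Thouless line \cite{AT,G,R}, which replica computations find to be of third order \cite{CRT}. Rigorous work near a critical point includes \cite[Chapter 11]{Tb} and \cite{CL} for the SK model without field. There the critical overlap is zero and the free energy equals its annealed value. Neither property holds at $\beta_2$. Quantitative Parisi formulas for the SK model are proved in \cite{AL2}.

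To state our results, put $T=\xi'(q)$ for a two-atom measure with parameters $(m,q)$. Let $\bE$ be the expectation for the density proportional to $\cosh^m(x)e^{-x^2/(2T)}$, and define
\begin{equation}\label{defs}
S_k=\bE\sech^{2k}x,\qquad \Lambda=1-\xi''(q)S_2,\qquad
\lambda=\frac{4(S_2-S_3)+\xi'''(q)/\xi''(q)^3}{2S_3}.
\end{equation}
In physics, $\Lambda$ is called the replicon eigenvalue and $\lambda$ the breaking point. Our first result concerns the thermodynamic limit.

\begin{theorem}\label{thmA}
Let $p\ge4$. The 1RSB parameters $(m,q)$ continue analytically in $\beta$ across $\beta_2$. Let $\cF_1(\beta)$ be the value of the Parisi functional on this branch. At $\beta_2$ we have $\Lambda=0$, $\Lambda'<0$ and $m<\lambda<1$. With all constants evaluated at $\beta_2$, the following holds as $\beta\downarrow\beta_2$.
\begin{enumerate}
\item The transition is of third order: $\cF'(\beta)=\cF_1'(\beta)+O((\beta-\beta_2)^2)$, and
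\[
\cF_1(\beta)-\cF(\beta)\sim\frac{(1-m)S_2^3\,|\Lambda'|^3}{48S_3^2(\lambda-m)(1-\lambda)}\,(\beta-\beta_2)^3 .
\]
\item The interval in the support opens linearly:
\[
q'_\beta-q_\beta\sim\frac{(1-m)S_2^2\,|\Lambda'|}{2S_3(\lambda-m)(1-\lambda)}\,(\beta-\beta_2).
\]
\item The upper atom splits in two: $\mu_\beta(\{q_\beta\})\to\lambda-m$ and $\mu_\beta(\{q'_\beta\})\to1-\lambda$.
\end{enumerate}
\end{theorem}

Our second result concerns the finite system. Let $\cA$ be the event that four replicas lie in the same state, meaning that $R_{ab}>1/2$ for $1\le a<b\le4$. The susceptibility inside a state is
\[
\chi_N(\beta)=\frac N4\,\frac{\E\langle(R_{13}-R_{14}-R_{23}+R_{24})^2\one_\cA\rangle}{\E\langle\one_\cA\rangle}.
\]
For four independent samples from one measure, the mean of $\frac N4(R_{13}-R_{14}-R_{23}+R_{24})^2$ equals $N^{-1}\sum_{i,j}\Cov(\sigma_i,\sigma_j)^2$, which explains the name. Let $f$ be the first variation of the Parisi functional at $\mu_{\beta_2}$, defined in \eqref{f} below. Optimality gives $f\le0$. We need the strict inequality between the two atoms:
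\begin{equation}\label{C}
f(\tau)<0\quad\text{for }0<\tau<T.\tag{C}
\end{equation}

\begin{theorem}\label{thmB}
Condition \eqref{C} holds for all sufficiently large $p$. Let $p\ge4$ be even and satisfy \eqref{C}. There are $\epsilon,c,C>0$ such that the following holds for large $N$ and $\beta=\beta_N\in[\beta_2-\epsilon,\beta_2]$.
\begin{enumerate}
\item $N\cF(\beta)-C\log N\le\E\log Z\le N\cF(\beta)$.
\item If $(\beta_2-\beta)N^{1/3}(\log N)^{-2/3}\to\infty$, then
\[
\chi_N(\beta)=(1+o(1))\frac{S_2(\beta)}{\Lambda(\beta)}\asymp\frac1{\beta_2-\beta}.
\]
\item If $\beta_2-\beta\le BN^{-1/3}(\log N)^{2/3}$ for some $B\ge1$, then
\[
cB^{-1}N^{1/3}(\log N)^{-4/3}\le\chi_N(\beta)\le CN^{1/3}(\log N)^{2/3}.
\]
\item At $\beta=\beta_2$,
\[
cN^{-2/3}(\log N)^{-4/3}\le\E\big\langle(R_{12}-q)^2\one_{\{R_{12}>1/2\}}\big\rangle\le CN^{-2/3}(\log N)^{2/3}.
\]
\end{enumerate}
\end{theorem}

Several cases remain open. The numerical bounds behind Theorem \ref{thmA} are too crude for $p=3$. Theorem \ref{thmB} uses the convexity of $\xi$, and we verify \eqref{C} only for large $p$. We do not remove the logarithms, and we do not treat finite $N$ for $\beta>\beta_2$.

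Section \ref{s2} describes the critical point and the ideas of the proofs. Section \ref{s3} collects facts about the Parisi functional. Theorems \ref{thmA} and \ref{thmB} are proved in Sections \ref{s4} and \ref{s5}.

\section{The critical point between the 1RSB and Gardner phases}\label{s2}

\subsection{Characterization of $\beta_2^p$}
Let $\cG(m,T)$ be the Parisi functional of the two-atom measure with parameters $m$ and $T=\xi'(q)$. Both theorems rest on the following two propositions, whose proofs are deferred to the end of Section \ref{s4}.

\begin{proposition}\label{nondeg}
Let $p\ge4$ and $\beta=\beta_2$.
\begin{enumerate}
\item $\Lambda=0$, $m\le1/3$, $m^2T\ge0.975p$, $q>0.98$ and $m<\lambda<1$.
\item The Hessian of $\cG$ at $(m,T)$ is positive definite. Along the resulting analytic branch of critical points, $\Lambda'(\beta_2)<0$.
\item $f(\tau)<0$ for $\tau>T$.
\end{enumerate}
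\end{proposition}

\begin{proposition}\label{largep}
Condition \eqref{C} holds for all sufficiently large $p$.
\end{proposition}

\subsection{Proof ideas}
Suppose that mass is rearranged within distance $w$ of the upper atom while its barycenter is kept fixed. At $\beta_2$ this changes the Parisi functional by an amount of order $w^3$. Theorem \ref{thmA} follows by computing the coefficient.

The same rearrangement can be inserted in Talagrand's two-replica bound. It shows that an overlap $q+x$ costs $cN|x|^3$ relative to the Parisi value. This identifies the scale $N^{-1/3}$ only if $\log Z$ is within about $\log N$ of $N\cF$, so the main task is to reach that precision at a degenerate minimizer. We do so in two steps.

First we estimate $\E Z^n$ for an exponent $n$ slightly larger than $m$. Under the weight $Z^n$ a single state dominates. Along Guerra's interpolation, the cavity method controls the overlap until the time is within about $N^{-1/3}$ of its end, and the cubic cost controls the rest.

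This estimate describes rare samples with one unusually high state. In the second step we transfer it to typical samples. The logarithm of the expected number of states above a given level cannot bend down quickly, so many states are expected near $N\cF$. They are nearly orthogonal, and therefore their average level is sharply concentrated.

Once the overlaps are localized, a cavity identity for the quenched system determines $\chi_N$.

\section{Characterization of the Parisi measure}\label{s3}

We use the time variable $\tau=\xi'(x)$. The inverse of $\xi'$ is $u(\tau)=(\tau/(p\beta^2))^\kappa$, where $\kappa=1/(p-1)$. For a measurable $\zeta:[0,\bar\tau]\to[0,2]$, let $\Phi=\Phi_\zeta$ and $X$ solve
\[
\partial_\tau\Phi=-\tfrac12(\Phi_{xx}+\zeta\Phi_x^2),\quad\Phi(\bar\tau,x)=\log\cosh x,\qquad dX=\zeta\Phi_x\,d\tau+dB,\quad X_0=0.
\]
With $\bar\tau=\xi'(1)$, define
\begin{equation}\label{f}
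\cP(\zeta)=\log2+\Phi(0,0)-\frac12\int_0^{\bar\tau}\zeta u,\qquad
\Gamma_\zeta(\tau)=\E\Phi_x(\tau,X_\tau)^2,\qquad f_\zeta(\tau)=\frac12\int_0^\tau(\Gamma_\zeta-u).
\end{equation}
The Parisi functional of a measure $\mu$ is $\cP(\zeta)$ with $\zeta(\tau)=\mu([0,u(\tau)])$. If $\zeta=1$ on a final interval, then $\Gamma_\zeta$ does not depend on $\bar\tau$. We use the following standard facts \cite{ACp,JT}; see \cite{EMS} for functions $\zeta$ that are not monotone.

\smallskip\noindent\textbf{(P1)} The $x$-derivatives of $\Phi$ of every positive order are bounded and Lipschitz in $(\tau,\zeta)$, with the $L^1$ norm on $\zeta$. The same holds for expectations of their products at $(\tau,X_\tau)$. Moreover $0<\Phi_{xx}\le1$ when $\zeta\le1$, and
\[
\Gamma_\zeta'=\E\Phi_{xx}^2,\qquad\Gamma_\zeta''=\E\big[\Phi_{xxx}^2-2\zeta\Phi_{xx}^3\big]\quad\text{a.e.}
\]

\noindent\textbf{(P2)} The derivative of $\cP$ at $\zeta$ in a bounded direction $\varphi$ is $\frac12\int(\Gamma_\zeta-u)\varphi$.

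\smallskip\noindent\textbf{(P3)} For the Parisi measure, $f\le0$ everywhere, and $f=0$ and $\Gamma=u$ on the image of the support under $\xi'$; see \cite[Theorem 3]{Z1}. By uniqueness, $\mu_\beta$ is weakly continuous in $\beta$. Also $\cF'(\beta)=\beta(1-\int x^p\,d\mu_\beta)$ \cite{P08}.

\smallskip
We record one consequence of (P1).

\smallskip\noindent\textbf{(P4)} If $\zeta-\tilde\zeta$ is supported in $[a,a+w]$ and has integral zero, then $\Gamma_\zeta-\Gamma_{\tilde\zeta}$ and $\Gamma'_\zeta-\Gamma'_{\tilde\zeta}$ are $O(w^2)$ on $[0,a]$.

\smallskip\noindent To see this, integrate the difference of the two equations over $[a,a+w]$. The $x$-derivatives of the two solutions differ by $O(w)$ there, and $\int(\zeta-\tilde\zeta)\Phi_x^2\,d\tau=O(w^2)$. So the solutions differ by $O(w^2)$ at time $a$, as do their $x$-derivatives. Before time $a$ they solve the same equation.

For two atoms, put $\alpha_{m,T}=m\one_{[0,T)}+\one_{[T,\bar\tau]}$, so that $\cG(m,T)=\cP(\alpha_{m,T})$. For $\tau\le T$, the law of $X_\tau$ has density $e^{m(\Phi(\tau,x)-\Phi(0,0))}$ with respect to $N(0,\tau)$. By Girsanov's theorem, its relative entropy is $\cH(\tau)=\frac{m^2}2\int_0^\tau\Gamma$. In particular $\bE$ is the law of $X_T$, and $\Gamma(T)=1-S_1$, $\Gamma'(T)=S_2$. By (P2),
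\begin{equation}\label{grad}
\partial_m\cG=f(T),\qquad\partial_T\cG=-\tfrac12(1-m)\big(\Gamma(T)-u(T)\big).
\end{equation}
Finally, (P1) and \eqref{defs} give
\begin{equation}\label{local}
(\Gamma-u)'(T)=-\Lambda u'(T),\quad(\Gamma-u)''(T-)=2(\lambda-m)S_3,\quad(\Gamma-u)''(T+)=-2(1-\lambda)S_3 .
\end{equation}

\section{Proof of Theorem \ref{thmA}}\label{s4}

\subsection{Proof of the third order transition}

\begin{proof}[Proof of Theorem \ref{thmA}]
The assertions at $\beta_2$ are contained in Proposition \ref{nondeg}. By continuity, the Parisi measure lies on the analytic branch for $\beta$ slightly below $\beta_2$.

For $\beta>\beta_2$, let $\alpha_\beta$ be the function $\zeta$ associated with $\mu_\beta$. Put $m_\beta=\mu_\beta(\{0\})$, $\tau_-=\xi'(q_\beta)$, $\tau_+=\xi'(q'_\beta)$ and $w=\tau_+-\tau_-$. By \eqref{local}, $T$ is an isolated zero of $f$ at $\beta_2$. The function $f_{\alpha_\beta}$ converges uniformly to $f$ and vanishes on $[\tau_-,\tau_+]$, and this interval contains points tending to $T$. Hence $\tau_\pm\to T$ and $m_\beta\to m$.

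On $(\tau_-,\tau_+)$ we have $\Gamma_{\alpha_\beta}''=u''$. By (P1), $\alpha_\beta=\lambda+o(1)$ uniformly on this interval. This proves (3).

Choose $\tilde T\in(\tau_-,\tau_+)$ so that $\tilde\alpha=\alpha_{m_\beta,\tilde T}$ has the same integral as $\alpha_\beta$. Then
\[
\tilde T-\tau_-=\frac{1-\lambda}{1-m}\,w+o(w).
\]
By (P3) and (P4), the functions $f_{\tilde\alpha}$, $\Gamma_{\tilde\alpha}-u$ and $(\Gamma_{\tilde\alpha}-u)'$ are all $O(w^2)$ at $\tau_-$. Taylor's formula and \eqref{grad} give $\nabla\cG(m_\beta,\tilde T)=O(w^2)$. Since the Hessian is invertible,
\begin{equation}\label{close}
(m_\beta,\tilde T)=(m(\beta),T(\beta))+O(w^2),\qquad\cP(\tilde\alpha)=\cF_1(\beta)+O(w^4),
\end{equation}
where $(m(\beta),T(\beta))$ is the analytic branch. Now integrate $(\Gamma_{\tilde\alpha}-u)''$ from $\tau_-$ to $\tilde T$. By \eqref{local} and \eqref{close},
\begin{equation}\label{width}
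-\Lambda(\beta)u'(T(\beta))=2S_3\frac{(\lambda-m)(1-\lambda)}{1-m}\,w+o(w).
\end{equation}
Since $u'(T(\beta))\to S_2$ and $q_\beta'-q_\beta\sim S_2w$, this proves (2).

For (1), let $a(\tau)=\int_{\tau_-}^\tau(\tilde\alpha-\alpha_\beta)$. Up to $o(w)$, the function $-a$ is a tent on $[\tau_-,\tau_+]$ of height
\[
a_*=(\lambda-m)(\tilde T-\tau_-)\sim|\Lambda(\beta)|S_2/(2S_3).
\]
Let $\Gamma_v$ correspond to $\alpha_\beta+va'$ for $0\le v\le1$. By (P1), $(\Gamma_v-u)''=-2S_3va'+o(1)$ on $(\tau_-,\tau_+)$. By (P4), $(\Gamma_v-u)'(\tau_-)=O(w^2)$. Thus $(\Gamma_v-u)'=-2S_3va+o(w)$. By (P2) and an integration by parts,
\[
\cP(\tilde\alpha)-\cF(\beta)=-\frac12\int_0^1\!\!\int(\Gamma_v-u)'a\,d\tau\,dv=\frac{S_3}2\int a^2+o(w^3)=\frac{S_3a_*^2w}6+o(w^3).
\]
Together with \eqref{close} and \eqref{width}, this gives the stated amplitude. Finally, $\cF'(\beta)$ is the integral of $\alpha_\beta$ against a weight that is smooth near $T$. Replacing $\alpha_\beta$ by $\tilde\alpha$, and then by $\alpha_{m(\beta),T(\beta)}$, changes this integral by $O(w^2)$. The last value is $\cF_1'(\beta)$, because the branch consists of critical points of $\cG$.
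\end{proof}

\subsection{Proof of nondegeneracy}
In this subsection $\beta=\beta_2$ and $L=m\sqrt T$. We write $\cN$ for the standard normal distribution function, and
\[
y=\tanh x,\qquad s=1-y^2,\qquad\ell=\log\cosh x,\qquad\fe=\log2+\ell-xy\in[0,\log2].
\]
Let $\bE_k$ be the expectation $\bE$ reweighted by $s^k$. Integration by parts gives
\begin{equation}\label{ibp0}
\bE xy=T(S_1+m(1-S_1)),\qquad\bE x^2/T=1+m\bE xy.
\end{equation}
For $k\ge1$ it also gives $1=(2k-m)\bE_kxy+\bE_kx^2/T$ and $1=(2k+1-m)\bE_ky^2+\bE_kxy/T$. Since $xy\ge y^2$, it follows that
\begin{equation}\label{ibp}
\bE_kxy\le\frac1{2k-m},\qquad\frac{S_1}{S_2}\le\frac{3-m}{2-m},\qquad\frac{1-1/(3T)}5\le\bE_2y^2\le\frac1{5-m+1/T}.
\end{equation}
We also have $\bE\fe\le S_1$. Indeed, $(s-\fe)'=s(x-2y)$, so $s-\fe$ changes sign once on $(0,\infty)$, from positive to negative. Its integral against $\cosh x$ is zero, and the density of $\bE$ divided by $\cosh x$ decreases in $|x|$.

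\begin{proof}[Proof of Proposition \ref{nondeg}(1)]
For $\beta>\beta_2$ we have $\Gamma'=u'$ on an interval containing points that tend to $T$. Hence $\Lambda=0$ at $\beta_2$. Together with \eqref{grad}, this gives
\begin{equation}\label{crit}
q=1-S_1,\qquad TS_2=\kappa q,\qquad\cH(T)=\tfrac12(1-1/p)L^2q.
\end{equation}
Since $f\le0$ to the left of $T$, \eqref{local} implies $m\le\lambda$. We derive three inequalities from these relations and then iterate them.

\emph{Step 1: the bound coming from $m\le\lambda$.} The number $S_k$ decreases in $m$, and $\cosh x\le e^{x^2/2}$. So $S_k\ge e^{-T/2}(1+(2k-1)T)^{-1/2}$. Using $\sqrt{1+3T}\le\frac23(1+T+\sqrt{1+T})$, we get
\[
p-1=\frac{1-S_1}{TS_2}\le\sqrt{1+3T}\;\frac{e^{T/2}-1}T+\frac23 .
\]
The right side increases in $T$. It is less than $3,4,5$ at $T=2,\frac94,3$ respectively. Hence $T>2$ and $d:=(1-\kappa)/T<1/3$. Since $\lambda=(4\bE_2y^2+d)/(2-2\bE_2y^2)$, \eqref{ibp} gives
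\begin{equation}\label{ruleA}
m\le\lambda\le\frac12\Big(1+d+\frac m{4-m+d}\Big).
\end{equation}
The right side increases in $d$ and $m$. So $\lambda<1$, and three iterations starting from $m\le1$ give $m\le0.78$.

\emph{Step 2: a lower bound on $L$.} Write $\E(2\cosh\sqrt Tg)^m=2\omega e^{L^2/2}$, with $g$ standard normal. Since $e^{m|x|}\le(2\cosh x)^m\le2\cosh mx$, we have $\cN(L)\le\omega\le1$. Substitute $\ell=xy+\fe-\log2$ and \eqref{ibp0} in the last equation of \eqref{crit}. It becomes
\begin{equation}\label{E1}
\log(2\omega)=\frac{qL^2}{2p}+mTS_1\Big(1-\frac m2\Big)+m\bE\fe .
\end{equation}
Put $G=\log(2\cN(L))$. Using \eqref{ibp}, $\kappa\le1/3$ and $q+S_1=1$, we obtain
\begin{equation}\label{ruleB}
\frac{L^2}{2p}\ge G-\frac{m(3-m)}6-\varrho\,(m-G)_+,\qquad\text{where }\ \frac{S_1}q\le\varrho:=\frac{m^2(3-m)}{3(2-m)L^2}.
\end{equation}
Suppose that $L\le1.1$. Then $m\le L/\sqrt2$ and $\varrho\le0.304$ by Step 1, and $G\ge0.497L$ by concavity. Also $L^2/8+m(3-m)/6\le0.4L$. So \eqref{ruleB} gives $0.097L\le0.064L$, which is false. Hence $L^2>1.21$.

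\emph{Step 3: the bound coming from $\Lambda=0$.} By H\"older's inequality, $\int\sech^{4-m}\le(4/3)^{1-m}(\pi/2)^m$. Therefore
\begin{equation}\label{S2}
\sqrt TS_2\le\frac23\Big(\frac{3\pi}4\Big)^m\frac{\cN'(L)}{\cN(L)} .
\end{equation}
Suppose that $L^2\ge pv/4$ with $v\ge3.2$. The sequence $(p-1)\sqrt p\,e^{-pv/8}$ decreases for $p\ge4$. So \eqref{S2} and $TS_2=\kappa q$ give
\begin{equation}\label{ruleC}
m\Big(\frac{3\pi}4\Big)^{-m}\le2(1+\varrho)\frac{\sqrt v\,\cN'(\sqrt v)}{\cN(\sqrt v)} .
\end{equation}
The left side increases on $[0,1]$.

\emph{Step 4: iteration.} The right side of \eqref{ruleB} increases in $L$ and decreases in $m$. A bound $4L^2/p\ge v$ implies $L^2\ge v$ and $d\le2m^2/(3v)$. Start from $L^2\ge1.21$ and $m\le0.78$. In each column below, the upper entry follows from \eqref{ruleB} and the preceding bounds. The lower entry then follows from \eqref{ruleA} in the first five columns and from \eqref{ruleC} in the last three.
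\[
\begin{array}{c|ccccc|ccc}
4L^2/p\ \ge&1.5&2&2.6&2.99&3.16&3.2&3.57&3.9\\ \hline
m\ \le&0.75&0.71&0.67&0.65&0.64&0.5&0.38&1/3
\end{array}
\]
Consequently $T\ge35$ and $S_1\le1.6\kappa q/T<0.016$. Finally, \eqref{ibp} gives $\bE_2y^2\ge0.198$, so that $\lambda\ge0.49>m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nondeg}(2)]
Regard $q=1-S_1$, $b=TS_2/q$ and $K=\cH(T)-\frac12(1-1/p)L^2q$ as functions of $(m,T)$. The equations $\nabla\cG=0$ are equivalent to $K=0$ and $q=u(T)$, and on their solutions $\Lambda=1-b/\kappa$. The functions $K$ and $b$ do not involve $\beta$.

Let $D_0=2T\partial_T$ and $D_1=D_0-m\partial_m$, so that $D_1L=0$. Differentiation and integration by parts give, with covariances under $\bE$,
\begin{gather*}
D_0\cH(T)=m^2\Cov(\ell,xy)=L^2\big(q+(1-m)\Cov(\ell,s)\big),\qquad D_1\cH(T)=-m^2\Cov(\ell,\fe),\\
D_0q=-\Cov(s,x^2)/T,\qquad D_1q=2\bE xys+m\Cov(s,\fe).
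\end{gather*}
By \eqref{ibp0}, $\bE\ell\le\bE xy\le T(m+0.016)$. Together with \eqref{ibp} and part (1), this yields
\[
0\le D_0q\le1.6\kappa q\big(T^{-1}+m(m+0.016)\big)\le0.24\kappa q,\qquad0\le D_1q\le1.44S_1 .
\]
Put $k_0=D_0K/L^2$ and $k_1=-D_1K/L^2$. Since $1/p\ge3\kappa/4$ and $\bE\fe\le S_1$,
\begin{align*}
k_0&=\frac qp+(1-m)\Cov(\ell,s)-\frac{p-1}{2p}D_0q\ge\kappa q\Big(\frac34-1.6(m+0.016)\Big(1-\frac m2\Big)-\frac{0.8}T\Big)\ge0.26\kappa q,\\
|k_1|&=\Big|\frac{p-1}{2p}D_1q+\frac{\Cov(\ell,\fe)}T\Big|\le0.72S_1\le\frac{1.16\kappa q}T .
\end{align*}
In the second line the two terms have opposite signs. So $K=0$ is a regular curve, with tangent $V=k_0D_1+k_1D_0$, and $|k_1|\le0.13k_0$.

We have $\kappa V\log T\ge1.7\kappa k_0$ and $|V\log q|\le0.11\kappa k_0$. Thus $q/u(T)$ has a nonzero derivative along the curve, which means that the Hessian of $\cG$ is invertible. It is positive definite because $(m,T)$ is a minimizer. It also follows that $\beta$ is an analytic coordinate on the curve.

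It remains to show that $Vb\ne0$. We have $D_1\log S_2=(\bE_2-\bE)(x^2/T-m\ell)$. By \eqref{ibp0} and \eqref{ibp},
\[
D_1\log b\ge2-\frac m{4-m}-(1+m\log2)-\frac{D_1q}q\ge0.65 .
\]
Similarly $2\ge D_0\log b\ge2-\bE x^2/(qT)\ge-0.12T$. Hence
\[
V\log b\ge(0.26\cdot0.65-1.16\cdot0.12)\kappa q>0.
\]
So $\Lambda'(\beta_2)\ne0$. It is negative because $\Lambda\ge0$ for $\beta<\beta_2$, by (P3) and \eqref{local}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nondeg}(3)]
For $\tau>T$, the density of $X_\tau$ is $\cosh x$ times a Gaussian convolution of a multiple of $\cosh^{m-1}(x)e^{-x^2/(2T)}$. The second factor is even and log-concave. Hence the mean of $y^2$ under this law reweighted by $s^2$ is at most $\int y^2\sech^3/\int\sech^3=1/4$. By (P1), $\Gamma''=\E[s^2(6y^2-2)]\le-\Gamma'/2$. On the other hand $u''\ge-u'/T$. Since $\Gamma$ and $u$ agree to first order at $T$, we get $\Gamma<u$ for $\tau>T$.
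\end{proof}

\begin{proof}[Proof of Proposition \ref{largep}]
Let $p\to\infty$. By Proposition \ref{nondeg} and \eqref{E1}, $0.975p\le L^2\le2p\log2/q$. By \eqref{S2} and \eqref{crit}, $S_1\sqrt T\le Ce^{-L^2/2}$, and $m\to0$ exponentially fast.

For $\tau<T$, let $\hat s=\E[\sech^2X_T\mid X_\tau]$. The Cole--Hopf formula gives
\begin{equation}\label{shat}
\Phi_{xx}=m(1-\Phi_x^2)+(1-m)\hat s,\qquad\hat s\le\Big(\frac\pi{2(T-\tau)}\Big)^{1/2},\qquad\E\hat s=S_1.
\end{equation}
Put $v=m^2\tau$ and $z=\tau/T=v/L^2$. We consider three ranges.

If $v\le1/30$, then \eqref{shat} gives $\Gamma'\le4m^2$. Hence $\Gamma\le4v<v^{1/3}/2\le qz^\kappa=u$, and $f<0$.

Suppose that $v\ge1/30$ and $z\le7/8$. The density of $X_\tau$ with respect to $N(0,\tau)$ is at most $\omega^{-1}e^{-v/2}\cosh mx$. Indeed, this holds at time $T$ and is preserved by conditional expectation. Since $1-\omega\le e^{-L^2/2}$, we get $\cH(\tau)\le v/2-I(v)+o(1)$. Here $I(v)=v-\E\log\cosh(v+\sqrt vg)$ is the mutual information of the binary Gaussian channel, which increases strictly from $0$ to $\log2$. Using $z^\kappa\ge1+\kappa\log z$, we obtain
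\[
m^2f(\tau)=\cH(\tau)-\tfrac12(1-1/p)qvz^\kappa\le-I(v)+z(1-\log z)\log2+o(1).
\]
The upper limit is negative along any sequence with $v\to\infty$, because $z\le7/8$. It is negative along any sequence with $v$ bounded, because then $z\to0$.

Finally let $7T/8\le\tau<T$. It suffices to prove $\Gamma'<S_2$, since $S_2\le u'$ there and $f(T)=f'(T)=0$. By \eqref{shat},
\[
\Gamma'\le2m^2(1-\Gamma)+2S_1\Big(\frac\pi{2(T-\tau)}\Big)^{1/2}.
\]
Gronwall's inequality, run backward from $T$, gives $1-\Gamma\le Ce^{L^2/4}S_1\sqrt T\le Ce^{-L^2/4}$. So the first term on the right is $o(S_2)$, and $\Gamma'<S_2$ for $T-\tau\ge20$.

For $T-\tau\le20$, the functions $\Phi_{xx}$ and $|\Phi_{xxx}|$ are at most $Ce^{-2|x|}$. The density of $X_\tau$, divided by that of $X_T$ at the origin, is at most $Ce^{m|x|}$ and tends to one. By (P1) and dominated convergence, uniformly in this range,
\[
\frac{\Gamma''(\tau)}{S_2}=\frac{\int\big(\partial_x\E\sech^2(x+\sqrt{T-\tau}\,g)\big)^2dx}{\int\sech^4}+o(1)>0 .
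\]
Therefore $\Gamma'(\tau)<\Gamma'(T)=S_2$ in this range as well.
\end{proof}

\section{Proof of Theorem \ref{thmB}}\label{s5}

From now on $p\ge4$ is even, \eqref{C} holds, and $\beta\in[\beta_2-\epsilon,\beta_2]$ with $\epsilon$ small. Then $\Lambda(\beta)\asymp\beta_2-\beta$. Constants $c,C>0$ depend only on $p$, and $N$ is large. We write $H=H_N$ and
\[
\delta_N=\Big(\frac{\log N}N\Big)^{1/3},\qquad\rho=\min\Big\{\delta_N,\Big(\frac{\log N}{N\Lambda}\Big)^{1/2}\Big\}.
\]
The main estimate is the following proposition. We prove it in Sections \ref{s52}--\ref{s54}.

\begin{proposition}\label{loc}
We have $\E\log Z\le N\cF$ and $\PP(\log Z<N\cF-C\log N)\le e^{-\sqrt N}$. Under $\E\langle\cdot\rangle$, the following holds outside an event of probability $N^{-10}$.
\begin{enumerate}
\item $R_{12}$ is within $C\rho$ of $\{-q,0,q\}$.
\item On $\cA$, the quantity $R_{1234}=N^{-1}\sum_i\sigma_i^1\sigma_i^2\sigma_i^3\sigma_i^4$ is within $C\rho$ of $\bE\tanh^4x$.
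\end{enumerate}
\end{proposition}

We use the cavity decomposition twice. Write $\sigma=(\sigma^-,\varepsilon)$ with $\varepsilon=\sigma_N$, and split $H$ into its even and odd parts in $\varepsilon$:
\begin{equation}\label{cav}
H(\sigma)=H^-(\sigma^-)+\varepsilon h(\sigma^-),\qquad\E h(\sigma^{1,-})h(\sigma^{2,-})=\xi'(R_{12})+O(1/N).
\end{equation}
The Gaussian fields $H^-$ and $h$ are independent. A superscript $-$ on a function of overlaps means that the last coordinate is omitted from the sums.

\subsection{Proof of the critical scaling}

\begin{proof}[Proof of Theorem \ref{thmB}]
The first assertion is Proposition \ref{largep}. Part (1) follows from Proposition \ref{loc} and $\E(\log Z)^2\le CN^2$.

Write $\nu=\E\langle\cdot\rangle$. Gaussian integration by parts gives $\beta(1-\nu(R_{12}^p))\le\sqrt{2\log2}$, and $\beta^2\ge T/p>8$. Hence $\nu(R_{12}>1/2)\ge c$. Proposition \ref{loc}, Jensen's inequality and the bound $R_{23}\ge R_{12}+R_{13}-1$ then give $\nu(\cA)\ge c$.

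Let $\Delta=R_{13}-R_{14}-R_{23}+R_{24}$ and $d=(\varepsilon_1-\varepsilon_2)(\varepsilon_3-\varepsilon_4)$. Up to errors $O(N^{-5})$, we may interchange $\cA$ with $\cA^-$ and assume that $|\Delta|\le C\rho$ on $\cA$. By symmetry between sites,
\begin{equation}\label{sym}
\nu(\Delta^2\one_\cA)=N^{-1}\nu(d^2\one_\cA)+\nu(d\,\Delta^-\one_{\cA^-})+O(N^{-5}).
\end{equation}
Let $\langle\cdot\rangle_-$ be the Gibbs average for $H^-$, and put $\Psi(h)=\langle\cosh h\rangle_-^{-4}\le1$. For nonnegative functions of $\sigma^{1,-},\dots,\sigma^{5,-}$, the averages $\nu$ and $\E\langle\cdot\rangle_-$ agree up to constant factors.

Fix $H^-$ and the first four replicas. Put $b=h(\sigma^{1,-})-h(\sigma^{2,-})$ and $b'=h(\sigma^{3,-})-h(\sigma^{4,-})$, and define
\[
\gamma=\E bb',\qquad k(\cdot)=\E\,b\,h(\cdot),\qquad k'(\cdot)=\E\,b'h(\cdot).
\]
Summing over the last spins turns $d$ into $\Psi\sinh b\sinh b'$, and $d^2/4$ into $\Psi\cosh b\cosh b'$. By the Cameron--Martin formula,
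\[
\E\big[(\sinh b\sinh b'-\gamma\cosh b\cosh b')\Psi\big]=\frac{e^{\E(b^2+b'^2)/2}}4\sum_{i,j=\pm1}(ij-\gamma)e^{ij\gamma}\,\E\Psi(h+ik+jk').
\]
Here $(ij-\gamma)e^{ij\gamma}=ij+O(\gamma^2)$. So the sum is a mixed second difference of $\E\Psi$ plus $O(\gamma^2)$. It is therefore $O(\gamma^2+\langle k^2+k'^2\rangle_-)$.

Now apply Proposition \ref{loc} on $\cA$. It gives $\gamma=\xi''(q)\Delta+O(\rho^2)$. For a fifth replica, $|R_{15}-R_{25}|\le1-R_{12}$. So these two overlaps are near the same point of $\{-q,0,q\}$, and $k=O(\rho)$. Likewise $k'=O(\rho)$. Consequently
\[
\nu(d\,\Delta^-\one_{\cA^-})=\tfrac14\xi''(q)\,\nu(d^2\Delta^2\one_\cA)+O\big(\rho^2\nu(|\Delta|\one_\cA)+\rho/N\big).
\]
Here and in \eqref{sym}, symmetry between sites allows us to replace $d^2$ by
\[
4(1-R_{12}-R_{34}+R_{1234})=4S_2+O(\rho).
\]
Combining the two identities and using the Cauchy--Schwarz inequality, we obtain
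\begin{equation}\label{key}
\Lambda\chi_N=S_2+O(\rho)+O\big(\rho^2\sqrt{N\chi_N}\big).
\end{equation}

In the regime of (2), $\rho^2\sqrt{N/\Lambda}\le N^{-1/2}\Lambda^{-3/2}\log N\to0$. So \eqref{key} gives $\Lambda\chi_N=S_2+o(1)$.

In all cases $\chi_N\le CN\delta_N^2$. Moreover, \eqref{key} forces either $\Lambda\chi_N\ge c$ or $N\delta_N^4\chi_N\ge c$. This proves (3). The upper bound in (4) is part of Proposition \ref{loc}. The lower bound follows from (3), since $\Delta^2\le4\sum_{a\le2<a'}(R_{aa'}-q)^2$.
\end{proof}

\subsection{Bounds for coupled replicas}\label{s52}
Let $n\ge m$ be close to $m$. By Proposition \ref{nondeg}(2), the equation $\partial_T\cG(n,T_n)=0$ has a smooth solution $T_n$, and
\begin{equation}\label{hess}
\cF\le\cG(n,T_n)\le\cF+C(n-m)^2,\qquad\partial_m\cG(n,T_n)\ge c(n-m).
\end{equation}
In this subsection and the next, $T,q,\Gamma,f,\bE,S_k$ and $\Lambda_n$ refer to $\alpha=\alpha_{n,T_n}$. Thus $\Gamma(T)=q$ and $\Lambda_n\ge-C(n-m)$.

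Fix $w_0>0$. If $\epsilon$ and $n-m$ are small enough, then $f<0$ on $(0,T-w_0]$ and $f-f(T)\le-c$ beyond $T+w_0$. This follows from \eqref{C}, Proposition \ref{nondeg}(3) and continuity, together with $\Gamma(\tau)\le\tau<u(\tau)$ near zero.

With an independent standard Gaussian vector $z$, define for $t\in[0,1]$
\[
H_t(\sigma)=\sqrt t\,H(\sigma)+\sqrt{(1-t)T}\,z\cdot\sigma,\qquad Z_t=\sum_\sigma e^{H_t(\sigma)},\qquad Z_t(r)=\sum_{R_{12}=r}e^{H_t(\sigma^1)+H_t(\sigma^2)} .
\]
Let $\nu_t(\cdot)=\E[Z_t^n\langle\cdot\rangle_t]/\E Z_t^n$ and $\theta(x)=x\xi'(x)-\xi(x)$. Put
\[
\frac{\psi(t)}N=\log2+\frac1n\log\E\cosh^n(\sqrt Tg)+\frac t2\big(\xi(1)-T+(1-n)\theta(q)\big),\qquad D(t)=\psi(t)-\frac1n\log\E Z_t^n .
\]
Then $\psi(1)=N\cG(n,T)$. Guerra's computation \cite{Gu,T07} gives $D(0)=0$ and
\begin{equation}\label{Dprime}
0\le D'(t)=\tfrac N2(1-n)\,\nu_t\big(\xi(R_{12})-TR_{12}+\theta(q)\big)\le CN\nu_t\big((R_{12}-q)^2\big).
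\end{equation}

We next recall Talagrand's two-replica bound. Put $\tau_r=(1-t)T+t\xi'(|r|)$. Let $u_t(\tau)=u(T+(\tau-T)/t)$ on $[\tau_0,\tau_1]$, and $u_t=0$ before $\tau_0$. Define $\cP_t$ by \eqref{f} with $(u_t,\tau_1)$ in place of $(u,\bar\tau)$. Then $N\cP_t(\alpha)=\psi(t)$.

Let $\zeta$ be a step function equal to $n$ on $[0,\tau_r\wedge T)$. Let $\hat\zeta$ equal $\zeta/2$ before $\tau_r$ and $\zeta$ afterwards. Assume that $\hat\zeta$ is nondecreasing, with values in $[n/2,1]$. Take two Brownian motions $B^1,B^2$ whose increments are equal before $\tau_0$, equal up to the sign of $r$ on $[\tau_0,\tau_r]$, and independent afterwards. Start from
\[
\log\sum_{\varepsilon_1,\varepsilon_2}\exp\big(\varepsilon_1B^1_{\tau_1}+\varepsilon_2B^2_{\tau_1}+b\varepsilon_1\varepsilon_2\big).
\]
Integrate out the increments backward in time by the operations $\hat\zeta^{-1}\log\E\exp(\hat\zeta\,\cdot)$, and call the result $\mathcal R(b)$. Then, for every $N$,
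\begin{equation}\label{GT}
\frac2{nN}\log\E Z_t(r)^{n/2}\le\mathcal R(b)-br-\int\zeta u_t .
\end{equation}
This is the interpolation of \cite{T06} and \cite[Section 15.7]{Tb}. The outer expectation is treated as a first level with exponent $n/2$, as in \cite{T07} and \cite[Lemma 2.3]{CGK}. Each remainder term is the negative of a nonnegative multiple of $\xi(x)-x\xi'(x')+\theta(x')$, which is nonnegative because $p$ is even. For $r\ge0$ and $b=0$, the right side of \eqref{GT} equals $2\cP_t(\zeta)$.

\begin{lemma}\label{cost}
Fix $t_0\in(0,1)$. There are $c,C>0$ and $x_0\in(0,1/10)$ such that, for $\epsilon$ and $n-m$ small and $t\in[t_0,1]$,
\[
\E Z_t(r)^{n/2}\le\exp\big(n\psi(t)-cNJ\big)
\]
in each of the following cases.
\begin{enumerate}
\item $J=|r-q|^3$, if $C(n-m)\le|r-q|\le x_0$. If $n=m$ and $|r-q|\le x_0$, we may take $J=(\Lambda+|r-q|)(r-q)^2$.
\item $J=(n-m)^2$, if $r\ge-1/2$ and $|r-q|>x_0$.
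\item $J=1-t$, if $r<-1/2$.
\item $J=r^2$, if $t=1$, $n=m$, $r\ge0$ and $|r-q|>x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_t=\Gamma-u_t$. We have $u_t\le u$ before $T$, $u_t\ge u$ after $T$, and $u_t'\ge u'$ near $T$. By \eqref{local} and $m<\lambda<1$,
\[
g_t'(\tau)\le-\Lambda_nu'(T)-c|\tau-T|\quad\text{near }T.
\]

(1) Let $w=|\tau_r-T|\asymp|r-q|$. Let $\varphi$ equal $-v$ on the left half of the interval between $T$ and $\tau_r$, and $v$ on its right half. For a small constant $v$, the function $\zeta=\alpha+\varphi$ is admissible in \eqref{GT}. This holds for both signs of $r-q$, because $\hat\zeta$ has an upward jump at $\tau_r$. The primitive of $\varphi$ is a negative tent of depth $vw/2$. Integrate (P2) by parts, and use the Lipschitz dependence of $\Gamma'_\zeta$ on $\zeta$. This gives
\[
\cP_t(\alpha+\varphi)-\cP_t(\alpha)\le-v\big(\Lambda_nu'(T)w^2/8+cw^3\big)+Cv^2w^3 .
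\]
Choosing $v$ small proves both assertions.

(2) First let $r\ge0$, so that $|\tau_r-T|\ge w_0$ for some constant $w_0$. If $r>q$, take $\varphi=v\one_{[T,\tau_r)}$. The first variation is at most $v(f(\tau_r)-f(T))\le-cv$. If $r<q$, take $\varphi=-v\one_{[\tau_r,T)}$. The first variation is at most $-v(f(T)-f(\tau_r))$. The remainder is $O(v^2)$ in both cases, so optimizing over $v$ gains
\begin{equation}\label{gain}
c\big(f(T)-f(\tau_r)\big)^2 .
\end{equation}
By \eqref{grad} and \eqref{hess}, this is at least $c(n-m)^2$. For $-1/2\le r<0$, use the same $\zeta$ as for $|r|$. By the Cauchy--Schwarz inequality, $\mathcal R(0)$ does not increase.

(3) Take $\zeta=\alpha$ and $b=0$. Let $\tau_*=\tau_r\wedge T$ and $W=e^{n\Phi(\tau_*,\cdot)}$. By the Cauchy--Schwarz inequality, the recursion at time $\tau_*$ is at most the sum of the two one-dimensional solutions. Hence, for independent $A\sim N(0,\tau_0)$ and $A'\sim N(0,\tau_*-\tau_0)$,
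\[
e^{n\mathcal R(0)/2}\le2^n\Big(\E W(A'+A)-\tfrac12\E\big(\sqrt{W(A'+A)}-\sqrt{W(A'-A)}\big)^2\Big).
\]
We have $\tau_*-\tau_0\ge c$ and $(\sqrt W)'\ge c$ on $[1,3]$. So the subtracted term is at least $c(1-t)$.

(4) For $r$ bounded away from zero, use \eqref{gain}. For small $r$, take $\zeta=\alpha$. Then $\mathcal R'(0)=\Gamma(\tau_r)\le\xi'(r)\le r/2$ and $|\mathcal R''|\le C$. The choice $b=cr$ gains $cr^2$.
\end{proof}

\subsection{A fractional moment at logarithmic precision}

\begin{lemma}\label{frac}
There is a constant $K$ such that $\E Z^n\ge N^{-C}e^{nN\cF}$ for $n=m+K(\log N/N)^{1/2}$.
\end{lemma}

\begin{proof}
By \eqref{hess}, it suffices to prove $D(1)\le C\log N$. The constants in the three steps below do not depend on $K$, provided that $N$ is large in terms of $K$.

\emph{Step 1: the cavity estimate.} Let $x_{ab}=R_{ab}-q$, and let $U$ be the vector with entries $\nu_t(x_{12}^2)$, $\nu_t(x_{12}x_{13})$, $\nu_t(x_{12}x_{34})$. By symmetry between sites, the first factor $x_{12}$ in each entry may be replaced by $\varepsilon_1\varepsilon_2-q$.

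Following the cavity method of \cite[Chapter 1]{Tb}, interpolate between $h$ in \eqref{cav} and an independent constant field $\sqrt Tg$. For a function $F$ of $k$ replicas, the derivative of the tilted average of $F$ is the tilted average of
\[
F\Big(\sum_{a<a'\le k}d_{aa'}-(k-n)\sum_{a\le k}d_{a,k+1}+\tfrac12(k-n)(k+1-n)d_{k+1,k+2}\Big),
\]
where $d_{aa'}=t\varepsilon_a\varepsilon_{a'}(\xi'(R_{aa'})-T+O(1/N))$. In particular, the averages of nonnegative functions are comparable along the interpolation. At the decoupled end, the last spins are independent of the others and their common field has law $\bE$.

A first order Taylor expansion gives
\[
U=t\xi''(q)MU+O\big(N^{-1}+\nu_t(|x_{12}|^3)\big).
\]
With $a_0=1-q^2$, $a_1=q-q^2$ and $a_2=\bE\tanh^4x-q^2$, the matrix is
\[
M=a_0I+a_1\begin{pmatrix}0&2(n-2)&0\\1&n-2&n-3\\0&4&2(n-4)\end{pmatrix}
+a_2\begin{pmatrix}0&0&\binom{n-2}2\\0&n-3&\binom{n-3}2\\1&2(n-4)&\binom{n-4}2\end{pmatrix}.
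\]
Its eigenvalues are
\[
S_2,\qquad S_2-(2-n)(S_1-S_2),\qquad S_2-2(1-n)(S_1-S_2)-\tfrac12n(1-n)(S_2-S_1^2).
\]
The last two are at most $S_2-c$. If $1-t\ge\delta_N$, then $1-t\xi''(q)S_2=1-t+t\Lambda_n\ge(1-t)/2$. So the inverse of $I-t\xi''(q)M$ has norm at most $C/(1-t)$. By \eqref{Dprime}, there are $c_*,C_1>0$ such that
\begin{equation}\label{cavity}
1-t\ge\delta_N\ \text{ and }\ \nu_t\big(|x_{12}|>c_*(1-t)\big)\le N^{-3}\quad\Longrightarrow\quad D'(t)\le\frac{C_1}{1-t}.
\end{equation}

\emph{Step 2: a priori localization.} Under $\nu_0$, the products $\sigma_i^1\sigma_i^2$ are independent with mean $q$. Gaussian integration by parts gives $\nu_t(F)\le e^{CNt}\nu_0(F)$ for $F\ge0$. So \eqref{cavity} applies on some fixed interval $[0,t_0]$.

For $t\ge t_0$, the inequality $Z_t(r)\le Z_t^2$ gives $\nu_t(R_{12}=r)\le\E Z_t(r)^{n/2}/\E Z_t^n$. Put $Q(t)=D(t)+\log N$. By Lemma \ref{cost}(1)--(3), there is $C_2$ such that
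\begin{equation}\label{apriori}
C_2Q(t)\le\min\{K^2\log N,\,N(1-t)\}\quad\Longrightarrow\quad\nu_t\big(|x_{12}|>C_2(Q(t)/N)^{1/3}\big)\le N^{-3}.
\end{equation}

\emph{Step 3: integration.} Let $B_1=C_1+2$ and $1-t_1=\max\{1,C_2B_1^{1/3}/c_*\}\delta_N$. Assume that $K^2\ge C_2B_1$. As long as $Q\le B_1\log N$ and $t\le t_1$, \eqref{apriori} verifies the hypothesis of \eqref{cavity}, which in turn gives $D\le C_1\log N$. By continuity, $Q(t_1)\le B_1\log N$.

After $t_1$, as long as \eqref{apriori} applies, \eqref{Dprime} gives $Q'\le CN^{1/3}Q^{2/3}$. Since $1-t_1\le C\delta_N$, this yields $Q\le B_2\log N$, with $B_2\ge B_1$ independent of $K$. Now fix $K^2=2C_2B_2$. Then \eqref{apriori} applies until $1-t=K^2\log N/N$. On the remaining interval, the bound $D'\le CN$ contributes $O(\log N)$.
\end{proof}

\subsection{From the fractional moment to a typical sample}\label{s54}
We now return to $n=m$ in the notation $q,T,\bE$. Identify $\sigma$ with $-\sigma$, and attach an independent standard Gumbel variable $G_\sigma$ to each resulting point. Put
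\[
Y(\sigma)=H(\sigma)+G_\sigma+\log2-N\cF,\qquad Y^*=\max_\sigma Y(\sigma).
\]
Then $Y^*$ equals $\log Z-N\cF$ plus a standard Gumbel variable independent of $H$. By \eqref{hess} and \eqref{Dprime}, $\E\log Z\le N\cF$ and
\begin{equation}\label{upper}
\E e^{n'Y^*}\le Ce^{CN(n'-m)^2}\quad\text{for $n'\ge m$ close to $m$}.
\end{equation}

Two distinct points exceed $-a$ together with conditional probability at most $4\exp(H(\sigma^1)+H(\sigma^2)+2a-2N\cF)$. Sum over pairs, use $\min(1,x)\le x^{m/2}$, and apply Lemma \ref{cost}(4). We obtain $c_0>0$ such that, for $a\ge0$ and $\delta>0$,
\begin{equation}\label{gap}
\PP\big(\exists\,\sigma^1,\sigma^2:\ Y(\sigma^1),Y(\sigma^2)\ge-a,\ \delta\le|R_{12}|\le3/4\big)\le CNe^{a-c_0N\delta^2}.
\end{equation}

Call a set $\delta$-separated if $|R_{12}|\le\delta$ for any two of its points. Let $W_\delta$ be the largest average of $Y$ over a $\delta$-separated set of $N^2$ points. We may assume below that such sets exist. Then $\E W_\delta\le\E Y^*\le C$, and
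\begin{equation}\label{conc}
\PP(|W_\delta-\E W_\delta|\ge x)\le2\exp\Big(-\frac{cx^2}{N^{-1}+N\delta^p}\Big)+Ce^{-cNx}.
\end{equation}
The first term comes from Gaussian concentration, since each such average of $H$ has variance at most $\beta^2(N^{-1}+N\delta^p)$. For the second, $W_\delta$ is $N^{-1}$-Lipschitz in $(G_\sigma)$, and the product Gumbel law satisfies a Poincar\'e inequality \cite[Chapter 3]{Le}. The use of many nearly orthogonal replicas to improve concentration is due to Subag \cite{S}; see also Huang and Sellke \cite{HS}.

For a small constant $\delta_0<1/2$, let $\cK(a)$ be the largest size of a $\delta_0$-separated subset of $\{Y\ge a\}$.

\begin{lemma}\label{count}
If $\delta_0$ is small enough, then for all $a\ge\log N$,
\[
\E\cK(-a)^2\le e^{Ca},\qquad\E\cK(a)\le N^Ce^{-ma}.
\]
\end{lemma}

\begin{proof}
Fix $A\ge2$ and let $\delta^2=\min\{\delta_0^2,2Aa/(c_0N)\}$. By \eqref{gap}, outside an event of probability $CNe^{-2Aa}$, the inequality $\cK(a)\ge N^2$ implies $W_\delta\ge a$. Also $N\delta^p\le2A\delta_0^2a/c_0$. So if $\delta_0$ is small in terms of $A$, \eqref{conc} gives
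\begin{equation}\label{many}
\PP(\cK(a)\ge N^2)\le e^{-Aa},\qquad a\ge\log N.
\end{equation}

Suppose that $\cK(-a)\ge e^k$, where $Ca\le k\le N$. Suppose also that $\max|H|\le4\beta N$, which fails with probability at most $e^{-5N}$. Divide the separated set into $N^2$ groups of at least $e^{k/2}$ points each. Let $H'$ be an independent copy of $H$. By Sudakov's minoration and Gaussian concentration, with probability at least $1/2$ every group contains a point where $H'\ge c_1\sqrt{Nk}$. Here $c_1\in(0,1)$ does not depend on $\delta_0$.

Replace $H$ by $\sqrt{1-\eta}H+\sqrt\eta H'$, with $\eta=c_1^2k/(64\beta^2N)$. This preserves the law of $Y$. It raises each of the $N^2$ selected points by at least $2c_2k$, where $c_2=c_1^2/(32\beta)$. By \eqref{many},
\[
\PP(\cK(-a)\ge e^k)\le2e^{-Ac_2k}+e^{-5N}.
\]
Taking $A=3/c_2$ proves the first assertion. For the second, use \eqref{upper} and \eqref{many} in
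\[
\E\cK(a)\le N^2\PP(Y^*\ge a)+\big(\E\cK(-\log N)^2\big)^{1/2}\,\PP(\cK(a)\ge N^2)^{1/2}.\qedhere
\]
\end{proof}

The next lemma shows that one rare high state forces a large expected number of lower ones.

\begin{lemma}\label{convex}
There is $\eta>0$ such that, for $a\ge-\eta N$ and $x\ge0$,
\[
\big(\PP(Y^*\ge a)-e^{-cN}\big)_+^2\le e^{Cx^2/N}\,\E\cK(a-x)\,\E\cK(a+x).
\]
\end{lemma}

\begin{proof}
Let $H''$ be an independent copy of $H$, and put $H^\pm=\sqrt{1-\eta}H\pm\sqrt\eta H''$. Define $Y^\pm$ from these fields, with the same Gumbel variables. Then $H=\sqrt{1-\eta}H^++\sqrt\eta H'$, where $H'$ is a copy of $H$ independent of $\mathscr G=\sigma(H^+,(G_\sigma))$.

Let $E=\{Y^+\ge-(3+8\beta)\eta N\}$. We have $Y^++Y^-\ge2Y-2\eta\max|H|$. By \eqref{upper}, $\max Y^-\le\eta N$ with probability $1-e^{-cN}$. Hence $\{Y\ge-\eta N\}\subset E$ with probability $1-e^{-cN}$.

Choose $\eta$ small. By \eqref{gap}, on an event $\Omega\in\mathscr G$ of probability $1-e^{-cN}$, no two points of $E$ have $|R_{12}|\in[\delta_0,3/4]$. On $\Omega$, the relation $|R_{12}|>3/4$ is transitive on $E$, by the triangle inequality for the Hamming distance. Distinct classes are $\delta_0$-separated. For each class $j$, let $V_j$ be the maximum of $Y$ over $j$, and put
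\[
\pi_j(a)=\PP(V_j\ge a\mid\mathscr G),\qquad\Pi(a)=\E\Big[\one_\Omega\sum_j\pi_j(a)\Big].
\]
Then $\Pi(a)\le\E\cK(a)$ for every $a$, and $\Pi(a)\ge\PP(Y^*\ge a)-e^{-cN}$ for $a\ge-\eta N$.

Fix a point $\sigma^j$ in the class $j$, and let $g=H'(\sigma^j)/(\beta\sqrt N)$. Condition on $\mathscr G$ and on the part of $H'$ orthogonal to $g$. Then $V_j$ is a convex function of $g$ with slope at least $\beta(3/4)^p\sqrt{\eta N}$. Its inverse $\iota$ is concave and $CN^{-1/2}$-Lipschitz. The function $l=\log(1-\cN)$ is decreasing and satisfies $l''\ge-1$. Hence
\[
l(\iota(a-x))+l(\iota(a+x))\ge2l(\iota(a))-Cx^2/N.
\]
Exponentiate, average, and sum over $j$. By the Cauchy--Schwarz inequality, $\Pi(a)^2\le e^{Cx^2/N}\Pi(a-x)\Pi(a+x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{loc}]
Let $n$ be as in Lemma \ref{frac}, so that $\E e^{nY^*}\ge N^{-C}$. Apply \eqref{upper} with $n'=n+(\log N/N)^{1/2}$. It shows that at least half of this expectation comes from $-C\log N\le Y^*\le C\sqrt{N\log N}$. So some level $a_0$ in this range satisfies
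\[
\PP(Y^*\ge a_0)\ge N^{-C}e^{-na_0}\ge N^{-C'}e^{-ma_0}.
\]
Let $a=B\log N$, and apply Lemma \ref{convex} at the level $a_0$ with $x=a_0+a$. Bound $\E\cK(2a_0+a)$ by Lemma \ref{count}. This gives $\E\cK(-a)\ge N^{-C}e^{ma}$, with $C$ independent of $B$. Fix $B$ so that this is at least $2N^2$.

By Lemma \ref{count} and the Paley--Zygmund inequality, $\PP(\cK(-a)\ge N^2)\ge N^{-C}$. Take $\delta^2=C''\log N/N$ with $C''$ large. Then \eqref{gap} gives $\PP(W_\delta\ge-a)\ge N^{-C}/2$. Since $N\delta^p\le C(\log N)^2/N$, \eqref{conc} forces $\E W_\delta\ge-a-1$. A second use of \eqref{conc} gives
\[
\PP(Y^*<-a-2)\le Ce^{-cN/(\log N)^2}.
\]
The independent Gumbel variable in $Y^*$ is negative with probability $1/e$. This proves the lower tail bound for $\log Z$.

It follows that
\[
\E\langle\one_{\{R_{12}=r\}}\rangle\le e^{-\sqrt N}+N^Ce^{-mN\cF}\,\E Z_1(r)^{m/2}.
\]
Part (1) is now a consequence of Lemma \ref{cost}(1),(4) and the symmetry $r\mapsto-r$.

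For part (2), consider four replicas with $|R_{aa'}-q|\le C\rho$ for all $a\ne a'$ and with $R_{1234}=r$. Let $\hat Z_t(r)$ be their constrained partition function for $H_t$. The computation in \eqref{Dprime} shows that the derivative of $\frac4m\log\E\hat Z_t(r)^{m/4}$ is at most $4\psi'(t)+CN\rho^2$. Indeed, the constrained overlaps contribute $O(N\rho^2)$, and the other remainder terms are nonpositive. At $t=0$, a Lagrange multiplier $b$ gives
\[
\E\hat Z_0(r)^{m/4}\le e^{m\psi(0)}\Big(e^{-mbr/4}\,\bE\big(\cosh b+\tanh^4x\,\sinh b\big)^{m/4}\Big)^N.
\]
Optimizing over $b$, we find
\[
\E\hat Z_1(r)^{m/4}\le\exp\big(mN\cF+CN\rho^2-cN(r-\bE\tanh^4x)^2\big).
\]
Since $N\rho^2\ge\log N$, part (2) follows in the same way as part (1).
\end{proof}

\end{document}
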